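# Global Superlinear Convergence of Riemannian BFGS without Isometric Vector Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

On a manifold, the BFGS method must carry its Hessian approximation from one tangent space to the next. Its global convergence theory requires this transport to be an isometry, which excludes the two simplest choices: orthogonal projection and the differentiated retraction. We remove this requirement. Suppose that the objective is strongly convex along the retraction and that the transport agrees with the differentiated retraction to first order. We prove that, from any initial matrix, $k$ iterations reduce the optimality gap by a factor $(CN/k)^k$. The explicit quantity $N$ depends only logarithmically on the initial matrix and on the largest distortion caused by a transport. The logarithmic dependence on the initial matrix appears to be new even in Euclidean space. We also prove global convergence for transports that are isometric to first order, and local convergence for every transport. Some restriction is necessary: we construct a smooth transport for which the method fails to minimize $\|x\|^2/2$ in the plane.

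## 1 Introduction

We consider quasi-Newton methods for the problem

$$\min_{x\in\mathcal M} f(x), \tag{1}$$

where $\mathcal M$ is a $d$-dimensional Riemannian manifold. Instances in machine learning include principal component analysis (Absil et al., 2008), fitting Gaussian mixtures (Hosseini and Sra, 2015), and averaging covariance matrices (Yuan et al., 2020).

When $\mathcal M=\mathbb R^d$, the BFGS method searches along $-B_k^{-1}\nabla f(x_k)$. Given the step $s_k$ and the gradient difference $y_k$, it sets $B_{k+1}=\operatorname{BFGS}(B_k,s_k,y_k)$, where

$$\operatorname{BFGS}(B,s,y):=B-\frac{Bs\otimes Bs}{\langle s,Bs\rangle}+\frac{y\otimes y}{\langle s,y\rangle}. \tag{2}$$

Powell (1976) proved global convergence for convex objectives, and Byrd and Nocedal (1989) recast the argument through the potential $\operatorname{tr}B-\log\det B$. Jin et al. (2024) and Rodomanov (2024) obtained explicit global superlinear rates. For a strongly convex objective with Lipschitz gradient and Hessian, the bound of Jin et al. reads

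$$f(x_k)-f(x_\star)\le (N/k)^k\,\bigl(f(x_0)-f(x_\star)\bigr), \tag{3}$$

where $N$ grows linearly with the condition number and with the trace of $B_0$.

On a manifold, the step is taken with a retraction, and $B_k$ is moved to the next tangent space by a vector transport. Qi et al. (2010) formulated Riemannian BFGS for general transports. The global analyses that followed assume an isometric transport (Ring and Wirth, 2012; Huang et al., 2015, 2018). Huang et al. (2015) also impose a *locking condition*, which requires the transported step to be parallel to the velocity of the retraction curve.

Isometry matters because it preserves the trace of $B_k$. Any other transport may multiply the trace by a factor larger than one at each iteration, whereas the update is only known to correct it additively. This leaves the following problem.

*Does Riemannian BFGS converge globally when the transport is not an isometry, and does it satisfy an explicit rate such as (3)?*

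We show that both statements hold for projection (with a second-order retraction) and for the differentiated retraction, and that both fail for arbitrary transports. The main tool is a pair of logarithmic potentials that replaces the trace. On a quadratic, their changes under one BFGS step can be computed exactly. A transport perturbs them additively, by an amount that does not depend on $B_k$.

**Main contributions.**

1. We prove a global rate of the form (3) for every transport that is *compatible* with the retraction (Theorem 3.1). Neither isometry nor exact locking is needed. To our knowledge, this is the first explicit superlinear rate for Riemannian BFGS with any transport. The same rate holds locally for all transports, on a neighborhood that does not depend on $B_0$ (Corollary 3.2).
2. We prove that global convergence persists without compatibility if the transport is *nearly isometric* (Theorem 3.3). It can fail when both properties are absent (Theorem 3.4).
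3. We compute the constants for objectives with Lipschitz Hessians and for self-concordant objectives (Proposition 4.1). In the self-concordant case, the iteration count is polynomial in the dimension, the initial gap, and the *logarithm* of the conditioning. This includes classical BFGS in $\mathbb R^d$.

### 1.1 Related work

**Riemannian quasi-Newton methods.** Gabay (1982) studied BFGS with geodesics and parallel transport. Ring and Wirth (2012) allowed retractions, and Huang et al. (2015) treated a Broyden class. Huang et al. (2018) removed the locking condition by using cautious updates, but kept isometry. The superlinear rates in these papers are asymptotic. More recently, Yang (2026) analyzed a robust variant on products of spheres. Tian et al. (2026) discussed the restrictions on retraction–transport pairs and developed a Euclidean method in almost-global coordinates.

The comparison between differentiated second-order retractions and parallel transport appears in Tripuraneni et al. (2018) and Guan et al. (2026). The latter also bound long products of transports by summing their second-order distortions. We use that technique in Theorem 3.3.

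**Explicit rates in Euclidean space.** Rodomanov and Nesterov (2021) used log-determinant potentials to obtain a rate with logarithmic dependence on the condition number. Their result is local and starts from a matrix that dominates the Hessian. Jin and Mokhtari (2025) gave an affine-invariant global analysis for strongly self-concordant objectives, based on the trace potential. Our first potential is twice the S-divergence (Sra, 2016), and its one-step identity is an analogue of the identity of Byrd and Nocedal (1989).

### 1.2 Paper organization

Section 2 states the algorithm and the assumptions. Section 3 contains the convergence theorems, the counterexample, and an outline of the main proof. Section 4 treats specific problem classes, and Section 5 lists remaining questions. Proofs are in Appendices A–E.

### 1.3 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Riemannian inner product and its vector and operator norms. The adjoint of $T$ is $T^*$, and $(u\otimes v)w=\langle v,w\rangle u$. For $A\succ0$, let $\|v\|_A=\langle v,Av\rangle^{1/2}$. The letters $C$ and $c$ denote positive constants that depend only on the line-search parameters $c_1,c_2$. Their values may change between displays.

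## 2 Problem formulation and preliminaries

### 2.1 Retractions and vector transports

A *retraction* is a smooth map $(x,s)\mapsto R_x(s)$ from the tangent bundle to $\mathcal M$ such that $R_x(0)=x$ and the differential of $R_x$ at $0$ is the identity. It is *second order* if each curve $t\mapsto R_x(ts)$ has zero acceleration at $t=0$.

A *vector transport* is a family of linear maps $T_{x,s}:\mathrm T_x\mathcal M\to\mathrm T_{R_x(s)}\mathcal M$, smooth in $(x,s)$, with $T_{x,0}=I$. Standard examples are:

- the differential $\Lambda_{x,s}$ of $R_x$ at $s$;
- parallel transport $\Gamma_{x,s}$ along $t\mapsto R_x(ts)$;
- for a Riemannian submanifold of Euclidean space, the orthogonal projection $\Pi_{x,s}$ onto the new tangent space.

In general, only $\Gamma$ is an isometry.

The algorithm uses a transport $T$ for steps and matrices, and a transport $U$ for gradients. The usual choice is $U=T$. We call $T$ **nearly isometric** if

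$$\|T_{x,s}^*T_{x,s}-I\|=O(\|s\|^2),$$

and we call $(T,U)$ **compatible** with $R$ if

$$\|T_{x,s}-\Lambda_{x,s}\|+\|T_{x,s}^*U_{x,s}-I\|=O(\|s\|^2).$$

Both bounds concern $s\to0$ and are uniform over compact sets of $x$.

**Proposition 2.1.**

(a) For any retraction, $T=\Lambda$ and $U=(\Lambda^*)^{-1}$, defined where $\Lambda$ is invertible, form a compatible pair.

(b) For a second-order retraction, each choice $T=U\in\{\Lambda,\Gamma,\Pi\}$ is compatible and nearly isometric.

The transport in (a) need not be nearly isometric.

### 2.2 Riemannian BFGS and assumptions

The objective is smooth on an open set and equals $+\infty$ outside it. Fix $0<c_1<1/2$, $c_1<c_2<1$, a maximal step length $\rho\in(0,\infty]$, and a threshold $\tau>0$.

For a direction $p$ at $x$, put $\varphi(t)=f(R_x(tp))$. Call $t>0$ *admissible* if $\|tp\|\le\rho$ and $\varphi(t)\le\varphi(0)+c_1t\varphi'(0)$. Either of the following line searches may be used.

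- **Backtracking:** take the largest admissible $t\in\{1,1/2,1/4,\ldots\}$.
- **Wolfe:** take an admissible $t$ with $\varphi'(t)\ge c_2\varphi'(0)$ or $\|tp\|=\rho$, choosing $t=1$ whenever it qualifies.

**Algorithm 1 (Riemannian BFGS).** Given $x_0$ and $H_0\succ0$, repeat for $k=0,1,\ldots$:

1. Compute $g_k=\operatorname{grad}f(x_k)$ and stop if it is zero. Set $p_k=-H_kg_k$.
2. Find $\alpha_k$ by line search. Set $s_k=\alpha_kp_k$ and $x_{k+1}=R_{x_k}(s_k)$.
3. Set $T_k=T_{x_k,s_k}$, $\tilde s_k=T_ks_k$, and $y_k=g_{k+1}-U_{x_k,s_k}g_k$. If $\langle\tilde s_k,y_k\rangle<\tau\|\tilde s_k\|^2$, add to $y_k$ the multiple of $\tilde s_k$ that gives equality.
4. Set

$$H_{k+1}=\Bigl(I-\frac{\tilde s_k\otimes y_k}{\langle\tilde s_k,y_k\rangle}\Bigr)T_kH_kT_k^*\Bigl(I-\frac{y_k\otimes\tilde s_k}{\langle\tilde s_k,y_k\rangle}\Bigr)+\frac{\tilde s_k\otimes\tilde s_k}{\langle\tilde s_k,y_k\rangle}. \tag{4}$$

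We write $B_k=H_k^{-1}$, so that (4) is the inverse form of (2). The product $T_kH_kT_k^*$ is self-adjoint, and it equals the usual $T_kH_kT_k^{-1}$ for an isometry. The safeguard in step 3 is of the type introduced by Li and Fukushima (2001). Section 3.1 explains how it can be omitted.

Let $A_x$ be the Hessian of $f\circ R_x$ at $0$. It equals the Riemannian Hessian if $R$ is second order or $x$ is critical.

**Assumption 2.2.** The point $x_0$ lies in a compact connected component $\mathcal X$ of a sublevel set of $f$, and $\mathcal X$ contains exactly one critical point $x_\star$. Call $(x,s)$ a *descent pair* if $x\in\mathcal X$, $\|s\|\le\rho$, and $f(R_x(s))\le f(x)$. Then:

(a) $A_x\succeq\mu I$ on $\mathcal X$, where $\mu\ge2\tau$.

(b) The descent pairs form a bounded set, and each satisfies $f(R_x(ts))\le f(x)$ for $t\in[0,1]$.

(c) $T_{x,s}$ is invertible at every descent pair.

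The inequality in (b) holds whenever $f$ is convex along retraction curves. Given (a), items (b) and (c) therefore hold for all sufficiently small $\rho$. Section 4 gives examples with $\rho=\infty$. By (b), the iterates stay in $\mathcal X$.

We now name the constants that enter the rate. Write $\Delta(x)=f(x)-f(x_\star)$ and $\Delta_k=\Delta(x_k)$. Define the local norms $|s|_x=\|s\|_{A_x}$ and $|g|_x^*=\|g\|_{A_x^{-1}}$.

**Proposition 2.3.** Under Assumption 2.2, there are $r>0$ and $b\ge0$ with the following properties. If $x\in\mathcal X$ and $|s|_x\le r$, then $\|s\|\le\rho$ and

$$\Bigl|\tfrac{\mathrm d^2}{\mathrm dt^2}f(R_x(ts))-|s|_x^2\Bigr|\le t|s|_x^3/r,\qquad t\in[0,1]. \tag{5}$$

If $(x,s)$ is also a descent pair, let $x_+=R_x(s)$, and let $g,g_+$ be the gradients at $x,x_+$. Then

$$\pm\bigl(T_{x,s}^*A_{x_+}T_{x,s}-A_x\bigr)\preceq\frac{|s|_x}{r}A_x, \tag{6}$$

$$|T_{x,s}^*g_+-g-A_xs|_x^*+|T_{x,s}^*U_{x,s}g-g|_x^*\le\Bigl(\frac{|s|_x}{r}+b\sqrt{\Delta(x)}\Bigr)|s|_x. \tag{7}$$

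For a compatible pair, one can take $b=0$. Moreover, there is a finite $\chi\ge2$ that bounds each of

$$\|A_x\|,\quad\|g\|,\quad\|s\|,\quad\|T_{x,s}^{\pm1}\|,\quad\|U_{x,s}\|,\quad\bigl(\|g\|^2/\Delta(x)\bigr)^{\pm1},\quad\|H_0^{\pm1}\|,\quad r^{-1},\quad\tau^{-1}$$

over all descent pairs, with $x\ne x_\star$ in the ratio.

Thus $r$ is the scale on which the problem looks quadratic, and $b$ measures the first-order mismatch between transport and retraction. The crude constant $\chi$ will enter only through its logarithm.

## 3 Convergence with non-isometric transports

### 3.1 Convergence rates

Define

$$D:=\Delta_0/r^2,\qquad N:=d(1+D)\log\chi+d^2D.$$

**Theorem 3.1 (Global superlinear rate).** There are constants $C,c>0$, depending only on $c_1,c_2$, such that the following holds. Suppose that Assumption 2.2 holds and $d\,b\sqrt{\Delta_0}\le c$. Then Algorithm 1, with either line search, satisfies

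$$\Delta_k\le\Bigl(\frac{CN}{k}\Bigr)^k\Delta_0\qquad\text{for all }k\ge1.$$

In particular, for a compatible pair this holds for every $x_0\in\mathcal X$ and every $H_0\succ0$.

Hence $O(N+\log(1/\varepsilon))$ iterations suffice to reach $\Delta_k\le\varepsilon\Delta_0$.

The proof shows that the safeguard can act only on certain long steps, of which there are $O(D)$. One may instead use no threshold and set $H_{k+1}=T_kH_kT_k^*$ whenever $\langle\tilde s_k,y_k\rangle\le0$. This variant also has $O(D)$ long steps. After the last one, it coincides with Algorithm 1 for $\tau=\mu/2$, and the theorem applies from there.

**Corollary 3.2 (Arbitrary transports).** Let $x_\star$ be a local minimizer with positive definite Hessian, and let $R,T,U$ be arbitrary. For sufficiently small $\rho$ and $\tau$, there is a neighborhood of $x_\star$ such that the bound of Theorem 3.1 holds for every $x_0$ in it and every $H_0\succ0$.

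### 3.2 Incompatible transports

For nearly isometric transports, convergence holds for any value of $b$. We do not obtain a polynomial bound on the initial phase in this case.

**Theorem 3.3 (Nearly isometric transports).** Under Assumption 2.2, suppose that $T$ is nearly isometric. Then $\Delta_k\to0$ for every $U$, every $x_0\in\mathcal X$, and every $H_0\succ0$. Consequently, Theorem 3.1 applies from some iteration onward.

**Theorem 3.4 (Failure for a general transport).** Let $\mathcal M=\mathbb R^2$, $R_x(s)=x+s$, and $f(x)=\|x\|^2/2$. There is a smooth, everywhere invertible vector transport $T=U$ with the following property. For any $c_1,c_2,\rho$ and any $\tau\le1/2$, there is a nonempty open set of pairs $(x_0,H_0)$ from which $\|x_k\|\ge1$ for all $k$. On these runs, both line searches always return the unit step, and the safeguard never acts.

### 3.3 Proof strategy

For $A,B\succ0$ and $g\ne0$, define

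$$
\begin{aligned}
V(A,B)&:=2\log\det\frac{A+B}{2}-\log\det A-\log\det B,\\
W(A,B,g)&:=\log\langle g,(A+B)^{-1}g\rangle+\log\det(A+B)-\log\det A.
\end{aligned}
$$

The first potential is nonnegative and vanishes when $B=A$. The second is an upper bound on $\log\|g\|_{A^{-1}}^2$.

The key property of $W$ is that it does not change when a multiple of $g\otimes g$ is removed from $B$. The negative term in (2) has exactly this form, because $Bs$ is parallel to $g$. For a quadratic with Hessian $A$, this leads to

$$V_{k+1}=V_k-\gamma_k,\qquad W_{k+1}\le W_k+\log(C\gamma_k),\qquad\gamma_k\ge0.$$

Since $\sum_k\gamma_k\le V_0$, Jensen's inequality gives a superlinear rate.

On a manifold, we pull each iteration back through $T_k$. It then becomes a Euclidean BFGS step for a nearby quadratic. Changing $A$ by a factor $e^{\pm\nu}$ changes each potential by at most $3d\nu$, however ill-conditioned $B$ is. When $b=0$, the line search makes these costs square summable, so their sum over $k$ iterations is $O(\sqrt k)$. Sublinear growth already forces geometric convergence. This in turn makes the costs summable and gives the theorem.

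## 4 Applications

### 4.1 Explicit constants on Hadamard manifolds

**Proposition 4.1.** Let $\mathcal M$ be a Hadamard manifold, $R=\operatorname{Exp}$, and $\rho=\infty$. Let $f$ be geodesically convex, with $\mathcal X=\{f\le f(x_0)\}$ compact. On $\mathcal X$, suppose that $\mu I\preceq\operatorname{Hess}f\preceq LI$, with $\mu\ge2\tau$, and that $\|\operatorname{grad}f\|\le G$. In each case below, Assumption 2.2 and (5)–(7) hold with $b=0$.

(a) The Hessian is $L_2$-Lipschitz on $\mathcal M$, $T$ is invertible, and $\|T_{x,s}-\Gamma_{x,s}\|$ and $\|U_{x,s}-\Gamma_{x,s}\|$ are at most $K\|s\|^2$ whenever $K\|s\|^2\le1$. Then one can take

$$\frac1r=\frac{2L_2+4KG}{\mu^{3/2}}+\frac{\sqrt{6KL}}{\mu}.$$

(b) The function $f$ is closed, $T=U=\Gamma$, and $f$ is self-concordant, meaning that $|\nabla^3f(x)[u,v,w]|\le2|u|_x|v|_x|w|_x$. Then one can take $r=1/4$, so that

$$N=O\bigl(d(1+\Delta_0)\log\chi+d^2\Delta_0\bigr).$$

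If the sectional curvatures lie in $[-K,0]$, the standard Jacobi field estimates show that $T=U=\Lambda$ satisfies the transport hypothesis of (a). A single step can then stretch vectors by a factor exponential in $\sqrt K\operatorname{diam}\mathcal X$. Its contribution to $\log\chi$ is only $O(\sqrt K\operatorname{diam}\mathcal X)$.

In $\mathbb R^d$ with $T=U=I$, the safeguard never acts and Algorithm 1 is classical BFGS. Part (a) gives $D=4L_2^2\Delta_0/\mu^3$. For $B_0=LI$, the result of Jin et al. (2024) has $N$ of order $(d+\sqrt D)L/\mu$. At fixed $d$ and $D$, Theorem 3.1 reduces the dependence on $L/\mu$ and on $B_0$ from linear to logarithmic. Their bound remains better when $D$ is large and $L/\mu$ is moderate.

### 4.2 Principal component analysis

Let $f(x)=-x^\top\Sigma x/2$ on the unit sphere, where $\Sigma$ has leading eigenvalues $\lambda_1>\lambda_2$. Take the second-order retraction $R_x(s)=(x+s)/\|x+s\|$, the projection transport $T=U=\Pi$, and $\rho=\infty$.

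Let $\mathcal X$ be a component of $\{x^\top\Sigma x\ge a\}$, where $(\lambda_1+\lambda_2)/2<a<\lambda_1$. It lies in the open hemisphere around a leading eigenvector, which is its only critical point. For a unit tangent vector $v$,

$$\langle v,A_xv\rangle=x^\top\Sigma x-v^\top\Sigma v\ge2a-\lambda_1-\lambda_2=:\mu.$$

Along a great circle through $x$, the objective is a sinusoid of period $\pi$ with second derivative at least $\mu$ at $x$. Its nearest minimizer is therefore at an angle $\vartheta$ with $|\vartheta|$ uniformly smaller than $\pi/4$. The retraction reaches angles in $[0,\pi/2)$, so the descent angles form the interval $[0,\max\{0,2\vartheta\}]$. The projection is invertible because $x^\top R_x(s)>0$.

Thus Assumption 2.2 holds for $\tau\le\mu/2$. By Proposition 2.1, Theorem 3.1 applies on all of $\mathcal X$, from any initial matrix.

## 5 Conclusion and future directions

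Riemannian BFGS does not need an isometric transport. First-order agreement with the retraction gives an explicit global superlinear rate, first-order agreement with the metric gives global convergence, and the method can fail if neither holds.

We do not know whether the term $d^2D$ is necessary, or whether the locking condition alone implies global convergence. Our global results also rely on convexity of the basin, and they do not cover limited-memory updates.

## Appendix A: Technical lemmas

We use the following standard facts about (2). If $B\succ0$ and $\langle s,y\rangle>0$, then the update is positive definite and

$$\det\operatorname{BFGS}(B,s,y)=\det B\cdot\frac{\langle s,y\rangle}{\langle s,Bs\rangle}. \tag{A.1}$$

For an invertible linear map $F$, direct substitution gives

$$F^*\operatorname{BFGS}(B,Fs,y)F=\operatorname{BFGS}(F^*BF,s,F^*y). \tag{A.2}$$

Set $\omega(t)=\log\frac{(1+t)^2}{4t}=2\log\cosh(\frac12\log t)$, so that $0\le\omega(t)\le|\log t|$.

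**Lemma A.1.** Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $A^{-1}B$.

(i) $V$ and $W$ are invariant under $(A,B,g)\mapsto(F^*AF,F^*BF,F^*g)$ for invertible $F$.

(ii) $V=\sum_i\omega(\lambda_i)$, and $0\le W-\log\|g\|_{A^{-1}}^2\le\sum_i\log(1+\lambda_i)$.

(iii) If $e^{-\nu}A\preceq A'\preceq e^\nu A$, then replacing $A$ by $A'$ changes each of $V,W$ by at most $3d\nu$.

*Proof.* In (i), the factors $\det(F^*F)$ cancel and the quadratic form is unchanged. For (ii), use (i) to take $A=I$ and $B$ diagonal. Then $e^W=\sum_ig_i^2\prod_{j\ne i}(1+\lambda_j)$, and both claims follow. In (iii), we also have $e^{-\nu}(A+B)\preceq A'+B\preceq e^\nu(A+B)$. Each log-determinant therefore changes by at most $d\nu$, and the logarithm of the quadratic form by at most $\nu$. ∎

**Lemma A.2.** Let $A,B\succ0$, $g\ne0$, $\alpha>0$, and $s=-\alpha B^{-1}g$. Put

$$B_+=\operatorname{BFGS}(B,s,As),\qquad\theta=\frac{\langle s,As\rangle}{-\langle g,s\rangle},\qquad q=\frac{\langle s,Bs\rangle}{\langle s,As\rangle}=\frac\alpha\theta.$$

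Let $g_+=g+As+e$, where $\|e\|_{A^{-1}}\le\eta\|s\|_A$. Then there is $u\in(0,1]$ such that

$$V(A,B)-V(A,B_+)=\omega(q/u)-\log u, \tag{A.3}$$

$$\exp\{W(A,B_+,g_+)-W(A,B,g)\}\le4(1-u)+2(1-\theta)^2+4\theta^2\eta^2. \tag{A.4}$$

*Proof.* By (A.2) and Lemma A.1(i), assume $A=I$. Scaling $g,s,e$ together, assume $\|s\|=1$. Then $\langle g,s\rangle=-1/\theta$ and $Bs=-q\theta g$.

Let $B^\circ=B-(Bs\otimes Bs)/q\succeq0$. Then

$$B^\circ s=0,\qquad B=B^\circ+q\theta^2\,g\otimes g,\qquad B_+=B^\circ+s\otimes s.$$

Define $P=\langle g,(I+B^\circ)^{-1}g\rangle$ and $u=1/(\theta^2P)$. The vector $s$ is an eigenvector of $I+B^\circ$ with eigenvalue one. Hence $P\ge\langle g,s\rangle^2$, which gives $u\le1$. The rank-one formulas for determinants and inverses yield

$$\det(I+B)=(1+q/u)\det(I+B^\circ),\qquad\langle g,(I+B)^{-1}g\rangle=\frac{P}{1+q/u}.$$

Moreover, $\det(I+B_+)=2\det(I+B^\circ)$, and $\det B_+=\det B/q$ by (A.1). Therefore

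$$V(I,B)-V(I,B_+)=2\log\frac{1+q/u}{2}-\log q=\omega(q/u)-\log u.$$

The same formulas give $\exp W(I,B,g)=P\det(I+B^\circ)$. Thus the left side of (A.4) equals $2\langle g_+,(I+B_+)^{-1}g_+\rangle/P$. Decomposing along $s$ and its orthogonal complement,

$$\langle g+s,(I+B_+)^{-1}(g+s)\rangle=P-\theta^{-2}+\tfrac12(1-\theta^{-1})^2=P\bigl(1-u+\tfrac12u(1-\theta)^2\bigr).$$

Finally, $\langle e,(I+B_+)^{-1}e\rangle\le\eta^2\le\eta^2\theta^2P$. The inequality $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$, in the norm defined by $(I+B_+)^{-1}$, proves (A.4). ∎

## Appendix B: Manifold lemmas

**Proof of Proposition 2.1.** Part (a) is immediate. For (b), it suffices to show that $\Lambda-\Gamma$ and $\Pi-\Gamma$ are $O(\|s\|^2)$, because $\Gamma$ is an isometry.

For $\Lambda$, we use the argument of Guan et al. (2026, Appendix B). The second covariant derivative of $R_x$ at $0$ is a symmetric bilinear map. It vanishes on the diagonal because $R$ is second order, so it vanishes identically. Hence $\Gamma_{x,ts}^{-1}\Lambda_{x,ts}$ has zero derivative at $t=0$, and Taylor's formula gives the estimate.

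For $\Pi$, let $v(t)$ be a unit parallel field along $t\mapsto R_x(ts)$, and let $\Pi_t$ be the ambient projector onto the tangent space at time $t$. The ambient derivative $v'(t)$ is normal and has size $O(\|s\|)$. Therefore

$$v(1)-\Pi_1v(0)=\int_0^1(\Pi_1-\Pi_t)v'(t)\,\mathrm dt=O(\|s\|^2).\qquad∎$$

**Proof of Proposition 2.3.** Every descent pair ends in $\mathcal X$, so these pairs form a closed and bounded, hence compact, set. The minimizer of $f$ on $\mathcal X$ is critical and so equals $x_\star$. Near $x_\star$, both $\|g\|^2$ and $\Delta(x)$ are comparable to the squared distance from $x_\star$. Elsewhere on $\mathcal X$, both are positive. Compactness then gives a finite $\chi$ once $r$ is chosen.

The local norms are uniformly equivalent to the Riemannian norm on $\mathcal X$. For small $r$, (5) follows from a bound on the third derivatives of $f\circ R_x$. The left side of (6) is smooth and vanishes at $s=0$, which gives (6). Since $\Lambda_{x,s}^*g_+=\nabla(f\circ R_x)(s)$,

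$$T_{x,s}^*g_+-g-A_xs=(T_{x,s}-\Lambda_{x,s})^*g_++O(\|s\|^2).$$

For arbitrary transports, $T-\Lambda$ and $T^*U-I$ are $O(\|s\|)$. Also $\|g_+\|\le\|g\|+O(\|s\|)$ and $\|g\|=O(\sqrt{\Delta(x)})$. So the left side of (7) is $O(\|s\|^2+\|s\|\sqrt{\Delta(x)})$. For a compatible pair, it is $O(\|s\|^2)$. ∎

**Proof of Proposition 4.1.** Assumption 2.2 follows from geodesic convexity and the bound $\|s\|\le\operatorname{diam}\mathcal X$ for descent pairs.

(a) If $|s|_x\le r$, then $\|s\|\le|s|_x/\sqrt\mu$ and $K\|s\|^2\le1$. In Riemannian norms, the left sides of (5), (6), and (7) are respectively at most

$$tL_2\|s\|^3,\qquad L_2\|s\|+3KL\|s\|^2,\qquad(L_2/2+4KG)\|s\|^2.$$

Convert these to local norms using $A_x\succeq\mu I$. The stated value of $r$ then gives all three inequalities, since $3KLr^2/\mu^2\le1/2$.

(b) We use the Hessian stability theorem for closed self-concordant functions (Nesterov and Nemirovskii, 1994; Hirai et al., 2023). It states that if $\sigma=|s|_x<1$, then $x_+=\operatorname{Exp}_x(s)$ lies in the domain and

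$$(1-\sigma)^2A_x\preceq\Gamma_{x,s}^*A_{x_+}\Gamma_{x,s}\preceq(1-\sigma)^{-2}A_x.$$

For $\sigma\le1/4$, the relative error is at most $4\sigma$. This gives (5) and (6), and integration along the geodesic gives (7). ∎

## Appendix C: Algorithmic estimates

Assumption 2.2 is in force throughout. Set

$$\epsilon_1=\tfrac18\min\{1-2c_1,\ c_2,\ 1-c_2\}\le\tfrac1{16},\qquad\epsilon_0=\epsilon_1^2/2.$$

Call step $k$ *short* if $|s_k|_{x_k}\le\epsilon_0r$, and *long* otherwise. We omit the index $k$ within the proofs.

**Lemma C.1.** Every step satisfies

$$\Delta_k-\Delta_{k+1}\ge-c_1\langle g_k,s_k\rangle\ge\tfrac{c_1}3\min\{|s_k|_{x_k},r\}^2.$$

In particular, there are at most $CD$ long steps.

*Proof.* The first inequality is admissibility. Let $t=\min\{1,r/|s|_x\}$ and $\sigma=|ts|_x$. By Assumption 2.2(b) and (5),

$$0\ge f(R_x(ts))-f(x)\ge t\langle g,s\rangle+\frac{\sigma^2}2-\frac{\sigma^3}{6r}\ge t\langle g,s\rangle+\frac{\sigma^2}3.$$

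Since $t\le1$, the second inequality follows. Each long step thus lowers $f$ by at least $c_1\epsilon_0^2r^2/3$. ∎

**Lemma C.2.** For a short step, let $\bar q=\langle s,Bs\rangle/|s|_x^2$. Then $\alpha\ge\epsilon_1\min\{1,\bar q\}$. If $|\bar q-1|\le\epsilon_1$, then $\alpha=1$.

*Proof.* Put $\psi(t)=(\varphi(t)-\varphi(0))/|p|_x^2$, so that $\psi'(0)=-\bar q$. For $0\le t\le2\alpha/\epsilon_1$, we have $|tp|_x\le\epsilon_1r$. On this interval, $\|tp\|<\rho$, and $|\psi''(t)-1|\le\epsilon_1$ by (5).

If backtracking returns $\alpha<1$, then $2\alpha$ is not admissible. Hence

$$-2c_1\alpha\bar q<\psi(2\alpha)\le-2\alpha\bar q+2(1+\epsilon_1)\alpha^2,$$

which gives $\alpha\ge\bar q/4$. For the Wolfe search, $-c_2\bar q\le\psi'(\alpha)\le-\bar q+(1+\epsilon_1)\alpha$, so $\alpha\ge(1-c_2)\bar q/2$. This proves the first claim.

If $|\bar q-1|\le\epsilon_1$, the first claim gives $2\alpha/\epsilon_1\ge1$. Therefore

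$$\psi(1)\le-\bar q+\frac{1+\epsilon_1}2\le-c_1\bar q,\qquad\psi'(1)\ge-2\epsilon_1\ge-c_2\bar q,$$

and both searches return the unit step. ∎

Write $V_k=V(A_{x_k},B_k)$ and $W_k=W(A_{x_k},B_k,g_k)$.

**Lemma C.3.** Suppose that $b\sqrt{\Delta_0}\le\epsilon_0$. There are $\gamma_k\ge0$ such that

$$V_{k+1}\le V_k-\gamma_k+\xi_k,\qquad W_{k+1}\le W_k+\log\bigl(C(\gamma_k+\xi_k)\bigr)+\xi_k, \tag{C.1}$$

where

$$\xi_k=\begin{cases}42\,d\,\bigl(|s_k|_{x_k}/r+b\sqrt{\Delta_k}\bigr)&\text{for a short step},\\ Cd\log\chi&\text{for a long step}.\end{cases}$$

The safeguard does not act on short steps.

*Proof.* Pull the new quantities back to $x=x_k$:

$$\hat A=T_k^*A_{x_{k+1}}T_k,\qquad\hat B=T_k^*B_{k+1}T_k,\qquad\hat g=T_k^*g_{k+1},\qquad\hat y=T_k^*y_k.$$

By (A.2) and Lemma A.1(i),

$$\hat B=\operatorname{BFGS}(B,s,\hat y),\qquad V_{k+1}=V(\hat A,\hat B),\qquad W_{k+1}=W(\hat A,\hat B,\hat g). \tag{C.2}$$

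In each case below, we find $A\succ0$ with $As=\hat y$. We then pass from $A_x$ to $A$, apply Lemma A.2 with $e=\hat g-g-\hat y$, and pass from $A$ to $\hat A$.

*Short steps.* Let $\nu=|s|_x/r+b\sqrt{\Delta_k}$, so that $\nu\le\epsilon_1^2\le1/256$. Before the safeguard is applied, (7) gives

$$|\hat y-A_xs|_x^*\le\nu|s|_x,\qquad|e|_x^*\le\nu|s|_x.$$

Thus $\langle\tilde s,y\rangle=\langle s,\hat y\rangle\ge(1-\nu)|s|_x^2$. By (6), $\mu\|\tilde s\|^2\le(1+\nu)|s|_x^2$. Since $\tau\le\mu/2$, the safeguard does not act.

Change coordinates so that $A_x=I$, and put $z=\hat y-s$. Define

$$A=I+\frac{z\otimes s+s\otimes z}{\|s\|^2}-\frac{\langle z,s\rangle}{\|s\|^4}\,s\otimes s.$$

Then $As=\hat y$ and $\|A-I\|\le3\nu$. So $A$ is within a factor $e^{\pm6\nu}$ of $A_x$ and, by (6), within $e^{\pm8\nu}$ of $\hat A$. By Lemma A.1(iii), the two replacements cost at most $42d\nu=\xi_k$ in each potential.

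Lemma A.2 applies with $\eta=2\nu$, and Lemma C.1 gives $\theta\le3(1+\nu)\le4$. Set $\gamma=\omega(q/u)-\log u$. The first inequality in (C.1) follows from (A.3), and $1-u\le\gamma$.

We claim that $(1-\theta)^2\le C\gamma$. If $\gamma>(\epsilon_1/16)^2$, this holds because $\theta\le4$. Otherwise, $\cosh t\ge1+t^2/2$ gives $|\log(q/u)|\le3\sqrt\gamma$, and hence

$$|\log q|\le4\sqrt\gamma\le\epsilon_1/4.$$

Since $\bar q/q=\langle s,\hat y\rangle/|s|_x^2\in[1-\nu,1+\nu]$, we obtain $|\bar q-1|\le\epsilon_1$. Lemma C.2 gives $\alpha=1$. Thus $\theta=1/q$, and the claim follows from the last display.

The right side of (A.4) is therefore at most $C(\gamma+\nu^2)\le C(\gamma+\xi_k)$. This proves the second inequality in (C.1).

*Long steps.* By the definition of $\chi$, the norms of $s,g,\hat g,\hat y$ are at most $\chi^C$. Since the step is long, $\|s\|\ge\chi^{-C}$. The safeguard and Lemma C.1 give

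$$\langle s,\hat y\rangle\ge\tau\|\tilde s\|^2\ge\chi^{-C},\qquad-\langle g,s\rangle\ge\chi^{-C}.$$

Take $A=\operatorname{BFGS}(I,s,\hat y)$, which satisfies $As=\hat y$. Formula (2) and its inverse form show that $\|A^{\pm1}\|\le\chi^C$. The same bound holds for $A_x$ and $\hat A$, so the two replacements cost at most $Cd\log\chi$.

Lemma A.2 applies with $\theta,\eta\le\chi^C$. It shows that the update does not increase $V$ and increases $W$ by at most $C\log\chi$. Hence (C.1) holds with $\gamma_k=0$, once $C$ is large enough that $C\xi_k\ge1$. ∎

## Appendix D: Proof of Theorem 3.1

Take $c\le\epsilon_0$, so that Lemma C.3 applies. We may assume $g_k\ne0$, since otherwise $x_k=x_\star$. Define

$$Z_k=8d\log\chi+\sum_{j<k}\xi_j.$$

**A rate in terms of $Z_k$.** Lemma A.1(ii) and the definition of $\chi$ give

$$V_0\le2d\log\chi,\qquad W_0\le\log\Delta_0+5d\log\chi,\qquad\log\Delta_k\le W_k+2\log\chi.$$

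Since $V_k\ge0$, summing the first inequality in (C.1) gives $\sum_{j<k}\gamma_j\le Z_k$. Summing the second and applying Jensen's inequality,

$$\log\frac{\Delta_k}{\Delta_0}\le Z_k+k\log\frac{2CZ_k}{k}.$$

When $Z_k\le k$, this yields

$$\Delta_k\le(C_1Z_k/k)^k\Delta_0 \tag{D.1}$$

for a constant $C_1\ge1$. When $Z_k>k$, (D.1) holds because $\Delta_k\le\Delta_0$.

**Geometric convergence.** Lemma C.1 bounds the number of long steps and the length of each short step. It gives

$$Z_k\le C_2\Bigl(N+\frac dr\sum_{j<k}\sqrt{\Delta_j-\Delta_{j+1}}+d\,b\sum_{j<k}\sqrt{\Delta_j}\Bigr). \tag{D.2}$$

Neither $C_1$ nor $C_2$ depends on $c$. By Cauchy–Schwarz, $d^2D\le N$, and $d\,b\sqrt{\Delta_0}\le c$, the right side of (D.2) is at most

$$C_2\bigl(N+\sqrt{Nk}+ck\bigr). \tag{D.3}$$

Fix $c=\min\{\epsilon_0,1/(8C_1C_2)\}$. Then there is an integer $1\le k_0\le CN$ such that $C_1Z_k/k\le1/4$ for all $k\ge k_0$. By (D.1), $\Delta_k\le4^{-k}\Delta_0$ for these $k$.

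**Superlinear convergence.** In (D.2), the constant term and the terms with $j<k_0$ contribute at most $CN$, by (D.3). The remaining terms contribute at most

$$C_2\bigl(d\sqrt D+c\bigr)\sum_{j\ge k_0}2^{-j}\le CN.$$

Hence $Z_k\le CN$ for every $k$. Substituting this into (D.1) proves the theorem. ∎

**Proof of Corollary 3.2.** Since $A_{x_\star}=\operatorname{Hess}f(x_\star)\succ0$, a small sublevel component $\mathcal X$ around $x_\star$ satisfies Assumption 2.2 for small $\rho$ and $\tau$. The constant $b$ of Proposition 2.3 depends on neither $x_0\in\mathcal X$ nor $H_0$. The condition $d\,b\sqrt{\Delta(x_0)}\le c$ therefore holds on a neighborhood of $x_\star$ that does not depend on $H_0$. ∎

## Appendix E: Proofs of Theorems 3.3 and 3.4

**Proof of Theorem 3.3.** Constants in this proof may depend on the problem and on $H_0$, but not on $k$. We may assume that the algorithm does not stop.

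Lemma C.1 gives $\sum_k\|s_k\|^2<\infty$. By near isometry and compactness, $\|T_k^{\pm1}\|\le1+O(\|s_k\|^2)$. The products $F_k=T_{k-1}\cdots T_0$, with $F_0=I$, and their inverses are therefore uniformly bounded. Define

$$\bar B_k=F_k^*B_kF_k,\qquad\bar s_k=F_k^{-1}s_k,\qquad\bar y_k=F_{k+1}^*y_k.$$

By (A.2), $\bar B_{k+1}=\operatorname{BFGS}(\bar B_k,\bar s_k,\bar y_k)$ on the fixed space $\mathrm T_{x_0}\mathcal M$. Smoothness and compactness give $\|y_k\|=O(\|s_k\|)$, also after the safeguard. The safeguard gives $\langle\bar s_k,\bar y_k\rangle\ge\tau\|T_ks_k\|^2$. Hence

$$\inf_k\frac{\langle\bar s_k,\bar y_k\rangle}{\|\bar s_k\|^2}>0,\qquad\sup_k\frac{\|\bar y_k\|^2}{\langle\bar s_k,\bar y_k\rangle}<\infty.$$

For any BFGS sequence with a positive definite initial matrix and these two properties, Byrd and Nocedal (1989, Theorem 2.1) give $\beta>0$ and infinitely many $k$ with

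$$\langle\bar s_k,\bar B_k\bar s_k\rangle\ge\beta\|\bar s_k\|^2,\qquad\|\bar B_k\bar s_k\|\le\beta^{-1}\|\bar s_k\|.$$

All but finitely many of these steps are short. On them, the first inequality and Lemma C.2 bound $\alpha_k$ away from zero. Since $\bar B_k\bar s_k=-\alpha_kF_k^*g_k$, the second gives $\|g_k\|=O(\|s_k\|)\to0$ along this subsequence. Finally, $\Delta_k\le\chi\|g_k\|^2$ and $\Delta_k$ is nonincreasing, so $\Delta_k\to0$. Theorem 3.1 applies as soon as $d\,b\sqrt{\Delta_k}\le c$. ∎

**Proof of Theorem 3.4.** Let $J$ be rotation by $\pi/2$. Choose a smooth cutoff $\zeta$ with $\zeta(x)=0$ for $\|x\|\le1/2$ and $\zeta(x)=1$ for $\|x\|\ge1$. Put $\sigma=\zeta(x)\langle s,Jx\rangle/\|x\|^2$. In the orthonormal basis $(x/\|x\|,Jx/\|x\|)$, define

$$T_{x,s}=\begin{pmatrix}e^{-3\sigma}&-\sigma-2\sigma^2\\0&1\end{pmatrix},$$

and set $T_{0,s}=I$. This is a smooth and invertible vector transport.

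*An invariant region.* For a state $(x,H)$ with $\|x\|\ge1$, write the search direction as $-Hx=\sigma(Jx-mx)$. For the unit step, this $\sigma$ agrees with the one above. Consider the conditions

$$0<m<\bar m,\qquad m+5m^2<\sigma<m+7m^2,\qquad0<\det H<m^4. \tag{E.1}$$

We show that one iteration from $1\le\|x\|\le3$ preserves (E.1) when $\bar m$ is small enough. The constants in $O(\cdot)$ below are absolute.

The unit step has length $O(m)$, which is less than $\rho$ for small $\bar m$. The remaining calculations are invariant under rotation and scaling of $x$, so take $x=(1,0)$. Then $s=\sigma(-m,1)$ and $x_+=(1-m\sigma,\sigma)$, and

$$\langle x,s\rangle=-m\sigma,\qquad f(x_+)-f(x)=-m\sigma\bigl(\tfrac12+O(m)\bigr),\qquad\langle x_+,s\rangle\ge0.$$

Both line searches therefore accept the unit step. Direct expansion gives

$$\tilde s=\sigma\bigl(-m-\sigma+m^2+O(m^3),\ 1\bigr),\qquad y=x_+-T_{x,s}x=\sigma\bigl(3+O(m),\ 1\bigr).$$

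Consequently,

$$
\begin{aligned}
\langle\tilde s,y\rangle&=\sigma^2\bigl(1-6m+O(m^2)\bigr),\\
\langle\tilde s,x_+\rangle&=-\sigma m',\qquad m'=m-m^2+O(m^3),\\
\langle\tilde s,Jx_+\rangle&=\sigma\bigl(1+O(m^2)\bigr).
\end{aligned}
$$

In particular, $\langle\tilde s,y\rangle/\|\tilde s\|^2=1+O(m)$, so the safeguard does not act. By (A.1) and $\langle s,H^{-1}s\rangle=m\sigma$,

$$\frac{\det H_+}{\det H}=\frac{e^{-6\sigma}m\sigma}{\langle\tilde s,y\rangle}=\frac m\sigma\bigl(1+O(m^2)\bigr)\le1-5m+O(m^2). \tag{E.2}$$

The first term of (4) is positive semidefinite and annihilates $y$. In the plane, it must be a multiple of $Jy\otimes Jy$. Taking determinants identifies the multiple:

$$H_+=\frac{\tilde s\otimes\tilde s+(\det H_+)\,Jy\otimes Jy}{\langle\tilde s,y\rangle}=\frac{\tilde s\otimes\tilde s}{\langle\tilde s,y\rangle}+O(m^4).$$

Since $\|x_+\|^2=1+O(m^2)$, the parameters of the next state satisfy

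$$
\begin{aligned}
\sigma_+&=-\frac{\langle H_+x_+,Jx_+\rangle}{\|x_+\|^2}=m'\bigl(1+6m+O(m^2)\bigr),\\
m_+\sigma_+&=\frac{\langle H_+x_+,x_+\rangle}{\|x_+\|^2}=(m')^2\bigl(1+6m+O(m^2)\bigr).
\end{aligned}
$$

It follows that

$$m_+=m-m^2+O(m^3),\qquad\sigma_+=m_++6m_+^2+O(m^3).$$

As $m_+^4=m^4(1-4m+O(m^2))$, (E.2) gives $\det H_+<m_+^4$. Thus (E.1) is preserved for small $\bar m\le1/4$, and $m^2\le2(m-m_+)$.

*Failure of convergence.* Each such step satisfies

$$1\ge\frac{\|x_+\|^2}{\|x\|^2}\ge1-2m\sigma+\sigma^2\ge1-m^2.$$

Start from a state satisfying (E.1) with $2<\|x_0\|<3$. By induction, (E.1) holds at every iteration, $\sum_km_k^2\le2\bar m$, and

$$\|x_k\|^2\ge(1-2\bar m)\|x_0\|^2\ge2.$$

These initial states form an open set. It is nonempty: for any $m,\sigma$ as in (E.1), take $x_0$ on the positive first axis and

$$H_0=\begin{pmatrix}m\sigma&-\sigma\\-\sigma&(\sigma^2+m^4/2)/(m\sigma)\end{pmatrix}.\qquad∎$$
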